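# Complexity of Model Counting for Fixed Two-Variable Sentences: What It Would Take to Bound the Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted first-order model counting for a fixed sentence of two-variable logic with counting takes time polynomial in the domain size. The degree in the known bounds grows with the sentence. We ask whether a single degree could serve all sentences, and we prove that three statements are equivalent:

- one degree suffices for all such sentences, with rational weights and cardinality constraints;
- one degree suffices for all unweighted sentences of the form $\forall x\forall y\,\psi$;
- the solutions of every fixed system of additions, modular multiplications and modular exponentiations over $\{0,\dots,\ell-1\}$, with $\ell$ prime, can be counted in time $O(\ell^c)$, where $c$ does not depend on the system.

In particular, the degree is unbounded, with the domain size as the only input, unless the zeros of every integer polynomial in $\{0,\dots,2^j-1\}^d$ can be counted in time $O(2^{\varepsilon j})$ for every $\varepsilon>0$. If Diophantine systems of size $s$ over $\{0,\dots,B\}$ require time $B^{\Omega(s)}$, the degree is linear in the number $p$ of cells, already with two quantifiers $\exists^{=1}$. Finally, the counting exponential time hypothesis rules out degree $o(p/\log^2p)$ for algorithms that receive the sentence and unary cardinality constraints as input, even if they may spend exponential time on the sentence.

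## 1 Introduction

Weighted first-order model counting (WFOMC) underlies exact inference in many statistical relational models. For each fixed sentence with two variables, it can be done in time polynomial in the domain size $n$ (Van den Broeck, 2011; Van den Broeck et al., 2014). This remains true for $\mathbf C^2$, the extension by counting quantifiers (Kuželka, 2021).

Tóth and Kuželka (2024) drew attention to the degree of that polynomial. They bounded it in terms of the counting parameters and the number of *cells* of the sentence, and offered their bound as one to beat. It has since been improved (Sun et al., 2026), and structure among the cells can lower the degree further (Zheng et al., 2026). This raises the question of where such improvements must stop. Could there be a constant $c$ such that every sentence admits an $O(n^c)$ algorithm? For the standard benchmark of $k$-regular graphs there is one, independent of $k$, because the counts satisfy linear recurrences with polynomial coefficients (Gessel, 1990).

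A lower bound faces two obstacles. Once the sentence is fixed, the input is a single number, so there is nowhere to store an instance of a hard problem. Moreover, the usual way to simulate a machine is to define a grid on the domain, and that leads to $\#\mathrm P_1$-hardness, which cannot occur here unless $\#\mathrm P_1$ is easy.

We compute with the *sizes* of the cells instead. We show that a two-variable sentence can add and multiply these sizes, and that the number of such operations does not affect the exponent of the reduction. This gives the following results.

1. **An exact characterisation (Theorem 3).** A universal degree exists for weighted $\mathbf C^2$ with cardinality constraints if and only if one exists for unweighted sentences $\forall x\forall y\,\psi$. Both hold if and only if fixed systems of exponential congruences modulo a prime $\ell$ can be counted in time $O(\ell^c)$, however many unknowns they have.
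2. **Lower bounds for fixed sentences (Corollaries 1 and 2).** A universal degree would give subexponential counting algorithms for all bounded Diophantine equations. If such counting needs an exponent linear in the size of the system, then the degree is linear in the number of cells, matching the known upper bounds up to a constant factor.
3. **Lower bounds with unary cardinality constraints in the input (Corollary 3 and Theorem 4).** Here a universal degree would give deterministic factoring in time $O(N^\varepsilon)$. For algorithms that also receive the sentence, the counting exponential time hypothesis determines the degree up to a factor $\log^2p$.

The reductions and the equivalence are unconditional. The Diophantine hardness assumptions in item 2 are not among the standard hypotheses of complexity theory. Theorem 3 shows, however, that an assumption of this arithmetic kind is necessary as well as sufficient for the degree to be unbounded.

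Section 2 fixes the definitions. Section 3 encodes arithmetic using unary cardinality constraints, and Section 4 removes those constraints. Section 5 draws the consequences. Related work and conclusions follow in Sections 6 and 7.

## 2 Background

We write $[\,E\,]$ for the indicator of a condition $E$. Time is measured in bit operations. When a sentence or a system is *fixed*, the algorithm and the constant hidden in $O(\cdot)$ may depend on it.

### 2.1 First-Order Model Counting

Predicates are unary or binary. A $\mathbf{UFO}^2$ sentence has the form $\forall x\forall y\,\psi(x,y)$, where $\psi$ is free of quantifiers and equality. Its *valid cells* are the truth assignments to the atoms $P(x)$ and $R(x,x)$ that satisfy $\psi(x,x)$. The logic $\mathbf C^2$ allows arbitrary two-variable sentences with quantifiers $\exists^{=k}$. A *cardinality constraint* has the form $|R|=k$ or $|R|=kn$. We abbreviate
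$$\mathrm{Perm}(F)=\forall x\exists^{=1}y\,F(x,y)\wedge\forall x\exists^{=1}y\,F(y,x).$$

$\mathrm{FOMC}(\varphi,n)$ is the number of models of $\varphi$ on $\{1,\dots,n\}$. In WFOMC, each predicate has one weight for its true atoms and one for its false atoms, and each model counts with the product of the weights of all ground atoms. We use one known reduction.

**Lemma 1** (Kuželka, 2021; see Algorithm 1 of Tóth and Kuželka, 2024). *For every $\mathbf C^2$ sentence $\varphi$ with cardinality constraints and rational weights, there is a $\mathbf{UFO}^2$ sentence $\varphi^*$ with cardinality constraints and rational weights such that, for all large $n$, their weighted counts differ by a fixed product of factors $(k!)^n$ and $\binom nk$.*

The reduction may introduce nullary predicates. These are removed by a case distinction.

### 2.2 Arithmetic Counting Problems

**Definition 1** (Modular System). A *modular system* is a finite set of equations
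$$x+y=z,\qquad xy\equiv z \pmod \ell,\qquad x^y\equiv z\pmod \ell .$$
Its input is a prime $\ell$ and a number $0\le a<\ell$. Each of $x,y,z$ is an unknown ranging over $\{0,\dots,\ell-1\}$, or one of $1$, $\ell-1$, $a$. Addition is over the integers, and $0^0=1$.

Exhaustive search counts the solutions of a system with $v$ unknowns in time $\ell^{v+o(1)}$.

For $x\ge1$, let $\mathrm{pow}(x,y)=x^y$ and $\mathrm{inv}(x,y)=(2^x-1)^{-y}$. Both functions are defined to be $0$ when $x=0$. We use four sets of factors:
$$\mathcal F_0=\Big\{[x+y=z],\ \tbinom xy,\ (-1)^x,\ 2^{xy}\Big\},$$
$$\mathcal F_1=\mathcal F_0\cup\{\mathrm{inv}\},\qquad \mathcal F_2=\mathcal F_1\cup\{\mathrm{pow}\},\qquad \mathcal F_3=\mathcal F_2\cup\{[xy=z]\}.$$

**Definition 2** (Arithmetic Sum). An *$\mathcal F_i$-sum* is a sum, over variables ranging in $\{0,\dots,B\}$, of a product of factors from $\mathcal F_i$. The arguments of the factors are variables, *parameters*, or the constant $1$. The parameters form the input. One of them is $B\ge1$, and all lie in $\{0,\dots,B\}$. The *size* of the sum is its number of variables plus its number of factors.

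An *arithmetic sum* is an $\mathcal F_3$-sum. A *Diophantine system* is an arithmetic sum whose only parameter is $B$ and whose only factors are $[x+y=z]$ and $[xy=z]$. Its value is its number of solutions.

We use linear expressions as arguments freely, since they can be computed by uniquely determined auxiliary variables. A bound $x\le a$ is imposed by $[x+x'=a]$ with a fresh variable $x'$.

### 2.3 Reductions and Primes

We will reduce between several families of sums, each with a notion of size and of parameters. Let $|S|\ge2$ be the length of a description of $S$ in which integer coefficients and exponents are written in unary.

**Definition 3** (Reduction). One family *reduces* to another if there is a constant $C$ such that, from each $S$ in the first, we can construct in polynomial time a sum $T$ in the second for which:

1. the size of $T$ is at most $C$ times the size of $S$;
2. $T$ has at most $C$ more parameters than $S$;
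3. at parameter values at most $M$, the sum $S$ can be evaluated in time $(|S|+M)^C$ from values of $T$ at parameter values at most $(|S|+M)^C$.

Reductions compose. The essential point is that $C$ does not depend on $S$.

Call a prime $\ell$ *good for $H$* if $\ell\equiv3\pmod 8$, $\ell>(H+3)^2$, and $\ell$ does not divide $\prod_{i=1}^H(2^i-1)$. Modulo such a prime, $-1$ is not a square, and
$$2^{(\ell-1)/2}\equiv-1,\qquad 2^d\equiv1\iff d=0\quad\text{for }|d|\le H. \tag{1}$$

The product above has at most $H^2$ prime factors. By the prime number theorem for arithmetic progressions, the first $b$ good primes are therefore bounded by a fixed polynomial in $b+H$. So a rational number with a known denominator, coprime to these primes, is recovered from its residues in time polynomial in $H$ and its bit length. We call this step *Chinese remaindering*.

We also use Lucas's theorem: modulo a prime, $\binom xy$ is the product of the binomial coefficients of the corresponding digits of $x$ and $y$ in that base.

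## 3 Encoding Arithmetic in Cells

We first isolate the sums that $\mathbf{UFO}^2$ sentences express directly.

**Definition 4** (Cell Sum). A *cell sum* of size $p$ consists of cells $1,\dots,p$, a partition of the cells into *classes* $K_1,\dots,K_k$, and a symmetric matrix $r$. The entries of $r$ are $0$ or powers $2^q$ with $q\in\mathbb Z$, and its diagonal is nonzero. Each class is assigned a parameter, and several classes may share one.

Given parameter values, take disjoint sets $D_1,\dots,D_k$ of the assigned sizes. A *colouring* $\chi$ gives each element of $D_g$ a cell from $K_g$. The value of the cell sum is
$$Z=\sum_\chi\ \prod_{\{u,v\},\,u\ne v} r_{\chi(u)\chi(v)} .$$

We write $y_i$ for the number of elements coloured $i$. Multiplying all entries of $r$ by $2^q$ multiplies $Z$ by $2^{q\binom n2}$, where $n=\sum_g|D_g|$. So when we turn a cell sum into a sentence, we may assume that its nonzero entries are $r_{ij}=2^{q_{ij}}$ with $q_{ij}\ge0$.

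**Lemma 2.** *For such a cell sum, we can construct in polynomial time a $\mathbf{UFO}^2$ sentence $\Gamma$ with $p$ valid cells and unary predicates $P_1,\dots,P_k$, such that $Z$ is the number of models of $\Gamma$ in which $P_g=D_g$ for all $g$.*

*Proof.* The sentence says the following.

- Each element satisfies exactly one of $A_1,\dots,A_p$, and $P_g$ is the union of the $A_i$ with $i\in K_g$.
- The relations $E_h$, for $1\le h\le\max q_{ij}$, are symmetric and irreflexive.
- If $r_{ij}=0$, then $\neg(A_i(x)\wedge A_j(y))$. Otherwise, $A_i(x)\wedge A_j(y)\Rightarrow\neg E_h(x,y)$ for all $h>q_{ij}$.

A pair of distinct elements coloured $i$ and $j$ can then be completed in exactly $r_{ij}$ ways. ∎

### 3.1 A Worked Example on Testing Equality

Suppose we want to keep only the colourings with $y_1=y_2$, and we know that both counts are below $10$. Add ten new elements, each coloured $\alpha$ or $\beta$, with $r_{\beta1}=2$ and $r_{\beta2}=1/2$. Add five more elements with a single colour $*$, and let $r_{\beta*}=2$. All other new entries are $1$.

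Since $2^5\equiv-1\pmod{11}$, the new elements multiply the weight of each old colouring by
$$\big(1+2^5\cdot2^{y_1-y_2}\big)^{10}\equiv\big(1-2^{y_1-y_2}\big)^{10}\equiv[y_1\ne y_2]\pmod{11}.$$
Subtracting from the original sum gives the desired sum modulo $11$.

The prime determines only the class sizes, not the sentence. We can therefore repeat the computation with many primes and recover the desired sum *exactly*. That exact value can then be reduced modulo a different prime, where other identities apply. We will change the prime in this way five times and gain new operations each time.

### 3.2 Linear Equations and Binomial Coefficients

A *constrained cell sum* has, in addition, homogeneous integer linear forms $L_0,\dots,L_e$ in the counts $y_i$. The weight of each colouring is multiplied by $(-1)^{L_0}\prod_{j=1}^e[L_j=0]$. Its size is $p+e$.

**Lemma 3.** *Constrained cell sums reduce to cell sums.*

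*Proof.* Write $L_j=\sum_i\lambda_{ji}y_i$. Let $H=n\max|\lambda_{ji}|$, and let $\ell$ be good for $H$.

Add a class $\{*\}$ with $(\ell-1)/2$ elements. For each $j\ge1$, add a class $\{\alpha_j,\beta_j\}$ with $\ell-1$ elements and a class $\{\mathrm{on}_j,\mathrm{off}_j\}$ with one element. For all old cells $i$, set
$$r_{*,i}=2^{\lambda_{0i}},\qquad r_{\beta_j,i}=2^{\lambda_{ji}},\qquad r_{\beta_j,*}=r_{\mathrm{on}_j,*}=2,\qquad r_{\beta_j,\mathrm{off}_j}=0 .$$
All other new entries are $1$.

Fix a colouring of the old elements and compute modulo $\ell$, using (1). The pairs between old elements and the class $\{*\}$ contribute $(-1)^{L_0}$. The choice $\mathrm{off}_j$ forbids $\beta_j$ and contributes $1$. The choice $\mathrm{on}_j$ contributes $-(1-2^{L_j})^{\ell-1}$. By Fermat's little theorem, these two contributions add up to $[L_j=0]$.

The new cell sum is thus congruent to the constrained one. It has $p+1+4e$ cells and three new parameters, and its description does not depend on $\ell$. The constrained sum has a power of two as its denominator, and its bit length is polynomial in $n$ and the description length. Chinese remaindering completes the proof. ∎

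**Lemma 4.** *$\mathcal F_0$-sums reduce to constrained cell sums.*

*Proof.* Let $\ell$ be good for $B$. Represent the constant $1$, and each parameter that occurs, by a class with one cell and that many elements.

A *counter* is a class with two cells and $\ell-1$ elements. Its value $x$ is the count of its first cell, and we add $x$ to $L_0$. Since $\binom{\ell-1}{x}\equiv(-1)^x$, each value $0\le x\le\ell-1$ then has total weight $1$ modulo $\ell$. Represent each variable by a counter $x$, together with a second counter $x'$ and the equation $x+x'=B$.

The factors are handled as follows.

- The factor $[x+y=z]$ becomes a linear equation.
- For $(-1)^x$, add $x$ to $L_0$.
- For $2^{xy}$, add a fresh counter $y'$ with the equation $y'=y$. Put the entry $2$ between the cells that hold $x$ and $y'$.
- For $\binom xy$, add a class with $\ell-1$ elements and three cells, with counts $u,v,w$. Impose $u=y$ and $u+v=x$, and add $u+v$ to $L_0$. If $y>x$, no colouring survives. Otherwise the class contributes $(-1)^x\binom{\ell-1}{x}\binom xy\equiv\binom xy$.

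All other entries of $r$ are $1$. The result is congruent to the given sum, has linear size, and has two new parameters. An $\mathcal F_0$-sum of size $s$ is an integer with $O(sB^2)$ bits, so Chinese remaindering applies. ∎

### 3.3 Multiplication

So far, a product $xy$ can occur only in the exponent of the fixed base $2$. The next lemma is the main step: it lets us test whether $xy=z$.

**Lemma 5.** *For $i=1,2,3$, the $\mathcal F_i$-sums reduce to $\mathcal F_{i-1}$-sums.*

*Proof.* Let $S$ be an $\mathcal F_i$-sum of size $s$, and let $D=\prod_{h=1}^B(2^h-1)^B$. Then $D^sS$ is an integer whose bit length is polynomial in $s$ and $B$. By Chinese remaindering, it suffices to find $S$ modulo each prime $\ell$ that is good for $B$.

We build a sum $T$ whose variables range up to $\ell^2$, and we keep the old variables at most $B$. Each occurrence of the factor in $\mathcal F_i\setminus\mathcal F_{i-1}$ is replaced by one of the expressions below, with fresh variables. Each expression has constant size, and all occurrences share a constant number of new parameters. For arguments at most $B$, we show that the expression is $\ell$-integral and congruent to the factor it replaces. The remaining factors are $\ell$-integral on such arguments, so $T\equiv S\pmod\ell$.

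*Case $i=1$.* The binomial theorem gives an exact $\mathcal F_0$-expression
$$(2^x-1)^j=\sum_{h+h'=j}\binom jh\,2^{xh}(-1)^{h'} . \tag{2}$$
Take $j=\ell-1-y\ge1$. For $1\le x\le B$, the number $2^x-1$ is a unit modulo $\ell$, so (2) is congruent to $\mathrm{inv}(x,y)$. For $x=0$, both vanish.

*Case $i=2$.* Let $\rho$ be the multiplicative order of $2$ modulo $\ell$. It divides $\ell-1$, so it is coprime to $\ell$. Let $X_1$ be the number in $[0,\ell\rho)$ with $\rho\mid X_1$ and $X_1\equiv1\pmod\ell$. We take $X_1$ and $\ell\rho-1$ as new parameters. With $j=\ell-1-y\ge1$, we claim that
$$\mathrm{pow}(x,y)\equiv\sum_{X=0}^{\ell\rho-1}\binom{X+\ell-1-x}{\ell-1}\,(2^{X_1}-1)^{j}\ \mathrm{inv}(X,j)\pmod \ell. \tag{3}$$
By (2), the right-hand side is an $\mathcal F_1$-expression.

The term $X=0$ is zero. For $X>0$, the last two factors of (3) equal $R(X)^j$, where
$$R(X)=\frac{2^{X_1}-1}{2^X-1}.$$
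If $\rho\nmid X$, the denominator is a unit and the numerator is divisible by $\ell$, so $R(X)\equiv0$. If $X=\rho m$, then $1\le m<\ell$ and
$$\frac{2^X-1}{2^\rho-1}=1+2^\rho+\dots+2^{\rho(m-1)}\equiv m .$$
Applying this to both $X$ and $X_1$ shows that $R(X)$ is a unit congruent to $X_1/X\equiv1/X$. In particular, every term of (3) is $\ell$-integral.

By Lucas's theorem, the binomial coefficient in (3) is congruent to $[X\equiv x\bmod\ell]$. So only the unique $X$ with $\rho\mid X$ and $X\equiv x\pmod\ell$ can contribute. If $x=0$, this is $X=0$, and the sum vanishes. Otherwise the sum is congruent to $x^{-j}\equiv x^y$. This proves (3).

*Case $i=3$.* Put $x'=x+1$, $y'=y+1$ and $z'=z+x+y+1$. Then $xy=z$ if and only if $x'y'=z'$. Both $x'y'$ and $z'$ lie in $[1,\ell-1]$, because $\ell>(B+3)^2$. Summing a geometric series with ratio $x'y'/z'$ gives
$$[xy=z]\equiv-\sum_{j=0}^{\ell-2}\mathrm{pow}(x',j)\,\mathrm{pow}(y',j)\,\mathrm{pow}(z',\ell-1-j)\pmod\ell .$$
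This is an $\mathcal F_2$-expression. ∎

**Theorem 1.** *Arithmetic sums reduce to cell sums. Consequently, there is an absolute constant $C$ with the following property. From an arithmetic sum $S$ of size $s$, we can construct in polynomial time a $\mathbf{UFO}^2$ sentence $\Gamma$ with at most $Cs$ valid cells, such that $S$ can be evaluated in time $(|S|+B)^C$ from values*
$$\mathrm{FOMC}\Big(\Gamma\wedge\bigwedge_g|P_g|=n_g,\ n\Big),\qquad n=\sum_gn_g\le(|S|+B)^C,$$
*where the $P_g$ are unary predicates.*

*Proof.* Compose Lemmas 5, 4 and 3, and apply Lemma 2. The displayed count equals the cell sum times $n!/\prod_gn_g!$. ∎

## 4 Removing the Cardinality Constraints

We now pass all class sizes through the single number $n$. Each size passed in this way will square the size of the domain, so we can afford only a bounded number of them. This is why Definition 3 keeps track of parameters: there are many classes, but they share few parameters.

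Suppose that unary predicates $Q_1,\dots,Q_t$, called *blocks*, partition the domain in every model of $\varphi$. Let $W_\varphi(m_1,\dots,m_t)$ be the number of models in which the blocks are prescribed disjoint sets of sizes $m_1,\dots,m_t$. The empty structure counts as one model.

### 4.1 Forcing Equal Sizes

**Lemma 6.** *Fix a cell sum $Z$ with $p$ cells and $t$ parameters. At parameter values at most $M$, it can be evaluated in time $O(M^C)$ from values of $W_\varphi$ at arguments $O(M^C)$, where $C$ is an absolute constant. The sentence $\varphi$ can be chosen in either of two forms:*

1. *a $\mathbf{UFO}^2$ sentence with $t+2$ blocks;*
2. *$\Gamma\wedge\mathrm{Perm}(F)$ with $t$ blocks, where $\Gamma\in\mathbf{UFO}^2$ has at most $2p$ valid cells.*

*Proof.* Suppose that $k_\tau$ classes share the parameter $a_\tau$. Order these classes cyclically, and let $g^+$ denote the successor of class $g$.

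*Form 2.* Take the sentence of Lemma 2. Let the block $Q_\tau$ be the union of the $P_g$ that have parameter $a_\tau$. Add $\mathrm{Perm}(F)$ and the axioms $F(x,y)\wedge P_g(x)\Rightarrow P_{g^+}(y)$. In every model, the classes within a block then have equal sizes.

A block of size $k_\tau a_\tau$ splits into its classes in $(k_\tau a_\tau)!/(a_\tau!)^{k_\tau}$ ways, and $F$ has $(a_\tau!)^{k_\tau}$ choices on it. Hence
$$W_\varphi(k_1a_1,\dots,k_ta_t)=Z\cdot\prod_\tau(k_\tau a_\tau)!.$$
The only new free atom in a cell is $F(x,x)$, so there are at most $2p$ valid cells.

*Form 1.* Merge the classes with parameter $a_\tau$ into one class with $k_\tau a_\tau$ elements. For each original class $g$, let
$$\delta_g=\sum_{i\in K_g}y_i-\sum_{i\in K_{g^+}}y_i .$$
The colourings in which all $\delta_g$ vanish have total weight
$$Z'=Z\cdot\prod_\tau \frac{(k_\tau a_\tau)!}{(a_\tau!)^{k_\tau}} .$$

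Define $N_1=2^{\delta_1}-1$ and $N_{g}=N_{g-1}^2+(2^{\delta_g}-1)^2$ for $2\le g\le k$. Let $\ell$ be good for the total number of elements. Since $-1$ is not a square modulo $\ell$, (1) shows that $N_k\equiv0$ exactly when all $\delta_g$ vanish.

Expand $N_k$ into a fixed sum of terms $\pm2^{\sum_i\mu_iy_i}$. Add one *testing* class with a cell $\beta$ for each term, and put $r_{\beta,i}=2^{\mu_i}$. Add a class $\{*\}$ with $(\ell-1)/2$ elements, and put $r_{\beta,*}=2$ for the negative terms. All other new entries are $1$.

Modulo $\ell$, each element of the testing class multiplies the weight of an old colouring by $N_k$. So the value with no testing elements, minus the value with $\ell-1$ testing elements, is congruent to $Z'$. Chinese remaindering recovers $Z'$. The new cell sum has $t+2$ classes, which Lemma 2 turns into blocks. ∎

### 4.2 Reading the Block Sizes from the Domain Size

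**Lemma 7.** *For every $t$ there is a constant $C$ with the following property. Let $\varphi$ be a fixed sentence $\Gamma$ or $\Gamma\wedge\mathrm{Perm}(F)$ with $t$ blocks, where $\Gamma\in\mathbf{UFO}^2$ has $p$ valid cells. Then there is a sentence $\varphi'$ of the same form, with at most $Cp$ valid cells, such that $W_\varphi$ at arguments at most $M$ can be computed in time $O(M^C)$ from values $\mathrm{FOMC}(\varphi',n)$ with $n=O(M^C)$.*

*Proof.* With one block, $W_\varphi(n)=\mathrm{FOMC}(\varphi,n)$. It therefore suffices to show how to decrease the number of blocks by one.

Add *padding* elements, marked by a fresh unary predicate, and relativise $\Gamma$ to the other elements. All old atoms that involve a padding element are required to be false. The exception is $F$, if $\mathrm{Perm}(F)$ is present: we require $F(x,x)$ on the padding and forbid $F$ between padding and other elements.

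Let the new block $Q$ consist of $Q_{t-1}$, $Q_t$ and the padding. Add two fresh binary predicates, subject only to
$$G\subseteq(Q_{t-1}\cup Q_t)\times Q,\qquad G'\subseteq Q_t\times Q .$$
The resulting sentence $\tilde\varphi$ has the blocks $Q_1,\dots,Q_{t-2},Q$ and at most $4p+1$ valid cells.

Write $\mathbf m=(m_1,\dots,m_{t-2})$. If $|Q|=n$, $|Q_{t-1}|=u$ and $|Q_t|=v$, the two new relations have $2^{n(u+2v)}$ interpretations. Therefore
$$W_{\tilde\varphi}(\mathbf m,n)=\sum_{h\ge0}c_h(n)\,2^{nh},\qquad c_h(n)=\sum_{u+2v=h}\binom n{u+v}\binom{u+v}{u}W_\varphi(\mathbf m,u,v).$$

The $c_h(n)$ are nonnegative integers. For $h\le3M$ we have $c_h(n)\le n^{3M}2^{O(M^2)}$. So there is a constant $K$, depending on $\varphi$, such that $c_h(n)<2^n$ whenever $h\le 3M$ and $n\ge KM^2$. For such $n$, these $c_h(n)$ are the lowest digits of $W_{\tilde\varphi}(\mathbf m,n)$ in base $2^n$.

Take $h=m_{t-1}+2m_t$. The polynomials $\binom n{u+v}$ with $u+2v=h$ have distinct degrees, all at most $h$. Interpolation from $h+1$ values of $n$ therefore yields $W_\varphi(\mathbf m,m_{t-1},m_t)$.

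This step makes $O(M)$ calls with arguments $O(M^2)$. We apply it $t-1$ times. ∎

**Theorem 2.** *For every $t$ there is a constant $C_t$ with the following property. Let $S$ be a fixed arithmetic sum of size $s$ with at most $t$ parameters. Then there is a sentence $\varphi$ such that $S$ can be evaluated in time $O(B^{C_t})$ from values $\mathrm{FOMC}(\varphi,n)$ with $n=O(B^{C_t})$. The sentence can be chosen in either of two forms:*

1. *a $\mathbf{UFO}^2$ sentence;*
2. *$\Gamma\wedge\mathrm{Perm}(F)$, where $\Gamma\in\mathbf{UFO}^2$ has at most $C_ts$ valid cells.*

*In particular, an $O(n^d)$ algorithm for $\mathrm{FOMC}(\varphi,n)$ gives an $O(B^{C_t(d+1)})$ algorithm for $S$.*

*Proof.* Theorem 1 gives a cell sum with $O(s)$ cells and $t+O(1)$ parameters, where both hidden constants are absolute. Apply Lemmas 6 and 7. ∎

## 5 Limits on the Degree

### 5.1 When a Universal Degree Exists

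**Theorem 3.** *The following statements are equivalent.*

- **(a)** *There is a constant $c$ such that, for every fixed $\mathbf{UFO}^2$ sentence, FOMC can be computed in time $O(n^c)$.*
- **(b)** *There is a constant $c$ such that, for every fixed $\mathbf C^2$ sentence with cardinality constraints and rational weights, WFOMC can be computed in time $O(n^c)$.*
- **(c)** *There is a constant $c$ such that the solutions of every fixed modular system can be counted in time $O(\ell^c)$.*

*Proof.* The implication (b) ⇒ (a) is immediate.

**(a) ⇒ (c).** Fix a modular system with $v$ unknowns, and let $w=v+1$. It has fewer than $\ell^w$ solutions, so it suffices to count them modulo $\ell^w$. We use arithmetic sums with the four parameters $B=\ell^2$, $\ell$, $\ell-1$ and $a$, and we keep the unknowns at most $\ell-1$.

An equation $xy\equiv z$ becomes $xy=q\ell+z$, where $q$ is a fresh variable with at most one valid value. For an equation $x^y\equiv z$, put
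$$e=1-(x^y-z)^{\ell-1}.$$
This integer is congruent modulo $\ell$ to the indicator of the equation. Hence $1-(1-e^w)^w$ is congruent to the indicator modulo $\ell^w$. We have
$$(x^y-z)^{\ell-1}=\sum_{i+j=\ell-1}\binom{\ell-1}{i}(-1)^j\,x^{yi}z^j ,$$
and every power can be written as $x^y=\mathrm{pow}(x,y)+[x+y=0]$.

Multiplying out, with fresh variables for each copy of $e$, expresses the count modulo $\ell^w$ as a fixed integer combination of arithmetic sums. By Theorem 2 and (a), each can be evaluated in time $O(\ell^{2C_4(c+1)})$. This exponent does not depend on the system.

**(c) ⇒ (b).** By Lemma 1, we may take a $\mathbf{UFO}^2$ sentence with cardinality constraints. After scaling the two weights of each predicate, we may assume that all weights are integers. The weighted count is then an integer with $O(n^2)$ bits.

Group the models by the following statistics. Let $y_i$ be the number of elements in cell $i$. For $i\le j$, let $z_{ij\theta}$ be the number of pairs with cells $i,j$ whose binary atoms have the admissible truth assignment $\theta$. Pairs within one cell are oriented by the order of the domain. The weighted count is
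$$\sum_{\mathbf y,\mathbf z}\binom{n}{\mathbf y}\prod_iw_i^{y_i}\prod_{i\le j}\left(\binom{N_{ij}}{\mathbf z_{ij}}\prod_\theta w_\theta^{z_{ij\theta}}\right), \tag{4}$$
where the $w_i$ and $w_\theta$ are fixed integers, $N_{ij}=y_iy_j$ for $i<j$, and $N_{ii}=\binom{y_i}2$. The summation is subject to $\sum_iy_i=n$, to $\sum_\theta z_{ij\theta}=N_{ij}$, and to one linear equation for each cardinality constraint.

Let $\ell>Kn^2$ be prime, for a large enough constant $K$, and put $a=n$. All numbers in these side conditions are then below $\ell-1$, so a modular system expresses the conditions exactly.

Each multinomial coefficient in (4) is a fixed product of binomial coefficients. For $0\le x,y\le\ell-2$,
$$\binom xy\equiv(-1)^{x+y+1}\sum_{\xi=1}^{\ell-1}(\xi-1)^x\,\xi^{\ell-1-y}\pmod\ell .$$
To see this, expand $(\xi-1)^x$. The sum $\sum_\xi\xi^m$ is congruent to $-1$ if $\ell-1$ divides $m$, and to $0$ otherwise.

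Introduce one unknown $\xi$ for each binomial coefficient. The residue $\nu\in\{0,\dots,\ell-1\}$ of the resulting summand is computed by a fixed number of equations with uniquely determined auxiliary unknowns. Finally, add $u+u'+1=\nu$, which has exactly $\nu$ solutions $(u,u')$.

The number of solutions of this fixed system is congruent to (4). We need $O(n^2)$ primes, each of size $O(n^2)$, to recover (4). The total time is $O(n^{2c+C})$ for an absolute constant $C$. ∎

Counting solutions of a modular system is in $\#\mathrm P$ when $\ell$ is written in binary. So (c) holds if $\mathrm{FP}=\#\mathrm P$, and an unconditional refutation of (a) would separate these classes.

### 5.2 Consequences for Fixed Sentences

**Corollary 1.** *Suppose that (a) holds. Then for every $P\in\mathbb Z[X_1,\dots,X_d]$ and every $\varepsilon>0$, the zeros of $P$ in $\{0,\dots,2^j-1\}^d$ can be counted in time $O(2^{\varepsilon j})$.*

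*Proof.* Fix $k$ and write $j=kq+r$ with $0\le r<k$. We treat each value of $r$ separately and assume that $q$ is large. Represent each $X_i$ by $k+1$ digits in base $b=2^q$, with the leading digit below $2^r$.

Write $P=P^+-P^-$, where both parts have nonnegative coefficients. Schoolbook arithmetic computes the digits of $P^+$ and $P^-$ with a fixed number of additions and multiplications. All intermediate digits and carries are uniquely determined, and all intermediate values are at most $b^2$.

So the number of zeros is an arithmetic sum with the two parameters $B=b^2$ and $b$. By Theorem 2, it can be evaluated in time $O(b^{2C_2(c+1)})$. Choose $k\ge2C_2(c+1)/\varepsilon$. ∎

A single polynomial whose zeros take exponential time to count therefore makes the degree unbounded. A quantitative assumption determines how fast it grows.

**Corollary 2.** *Assume that there is $\delta>0$ such that, for infinitely many $s$, some Diophantine system of size $s$ cannot be evaluated in time $O(B^{\delta s})$. Then there is $\delta'>0$ such that, for infinitely many $p$, some sentence $\Gamma\wedge\mathrm{Perm}(F)$ has no $O(n^{\delta'p})$ algorithm for FOMC, where $\Gamma\in\mathbf{UFO}^2$ has at most $p$ valid cells.*

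*Proof.* Use the second form in Theorem 2, with $p=C_1s$ and $\delta'=\delta/(2C_1^2)$. For large $s$, we have $C_1(\delta'p+1)\le\delta s$. ∎

For these sentences, the bound of Tóth and Kuželka (2024) is $n^{O(p)}$. Under the assumption of Corollary 2, its degree is optimal up to a constant factor.

### 5.3 Cardinality Constraints as Part of the Input

The exponent in Theorem 1 does not depend on the number of parameters. When the right-hand sides of unary cardinality constraints are part of the input, we can therefore pass longer instances to the sentence.

**Corollary 3.** *Suppose that there is a constant $c$ such that, for every fixed $\Gamma\in\mathbf{UFO}^2$, the count $\mathrm{FOMC}(\Gamma\wedge\bigwedge_g|P_g|=n_g,\,n)$ with unary $P_g$ can be computed in time $O(n^c)$ from $n$ and the $n_g$. Then, for every $\varepsilon>0$, an integer $N$ can be factored deterministically in time $O(N^\varepsilon)$.*

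*Proof.* Fix $k$ and let $b=\lfloor N^{1/k}\rfloor+1$. Pass the $k$ base-$b$ digits of $N$, and those of a bound $H\le N$, as parameters. As in Corollary 1, a fixed arithmetic sum with $B=b^2$ counts the pairs $(u,v)$ with $uv=N$ and $2\le u\le H$.

By Theorem 1, this takes time $O(b^{c'})$, where $c'$ does not depend on $k$. Binary search on $H$ finds the least prime factor, and at most $\log_2N$ such searches factor $N$. Choose $k>c'/\varepsilon$. ∎

For comparison, the deterministic algorithm of Harvey (2021) takes time $N^{1/5+o(1)}$.

Now let the sentence be part of the input too. Summing over the cell counts takes time $2^{O(|\Gamma|)}n^{p+O(1)}$. The counting exponential time hypothesis, #ETH, asserts that for some $\delta>0$ no deterministic algorithm counts the satisfying assignments of $N$-variable 3-CNF formulas in time $O(2^{\delta N})$. By Theorem 1.1 of Dell et al. (2014), it is equivalent to the same assertion with the number of clauses in place of $N$.

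**Theorem 4.** *Assume #ETH, and let $c\ge1$. No algorithm, given a $\mathbf{UFO}^2$ sentence $\Gamma$ with $p$ valid cells, unary cardinality constraints and $n$, computes FOMC in time $2^{|\Gamma|^c}\,n^{o(p/\log^2p)}$.*

*Proof.* Take a 3-CNF formula with $m$ clauses in which every variable occurs. Let $T$ be a power of two with $3m\le T<6m$, and give each literal occurrence its own position among $T$ positions. It suffices to count the satisfying assignments modulo each prime $\pi\le2T$, since the product of these primes exceeds $2^T$ for large $T$.

*Words.* Let $L\le T$ be a power of two. A *word* is a number with $L$ base-$\pi$ digits, each $0$ or $1$. Let $U$ be the all-ones word, and let $B=2\pi^L$.

If $x$ is a word, Lucas's theorem shows that $\binom xz$ is congruent modulo $\pi$ to $1$ when $z$ is a word with support inside that of $x$, and to $0$ otherwise. Hence, for words $x$ and $y$,
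$$\sum_{y'}[z+y'=y]\binom xz\binom{U-x}{y'}\equiv[z=x\wedge y]\pmod\pi, \tag{5}$$
where $\wedge$ is digitwise conjunction. We store a $0/1$ vector of length $T$ in $T/L$ words.

*Permutations.* Every permutation of the $T$ positions is a product of $2\log_2T-1$ stages, which can be found in polynomial time (Beneš, 1964). In each stage, for one value of $i$, some of the pairs of positions whose indices differ exactly in bit $i$ are exchanged.

Each output word of a stage is a sum of at most three masked input words. If $2^i<L$, two of them are shifted by $2^i$ digits, which is a multiplication or an exact division by $\pi^{2^i}$. We pass the masks and these powers as parameters. Applying a permutation thus takes $O((T/L)\log T)$ variables and factors, and all the new variables are determined by the input vector.

*The formula.* Let $\sigma$ cycle the occurrences of each variable, and let $\tau$ cycle the occurrences within each clause. Both fix the unused positions. Sum over the vectors $u$ that are supported on the used positions and satisfy $\sigma u=u$. These correspond bijectively to truth assignments.

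Let the parameter vector $b$ mark the positive occurrences. Then $f=u+b-2(u\wedge b)$ marks the false ones. The assignment is satisfying exactly when $f\wedge\tau f\wedge\tau^2f=0$. We obtain an arithmetic sum of size $s=O((T/L)\log T)$ that is congruent modulo $\pi$ to the number of satisfying assignments.

*Running time.* Theorem 1 gives a sentence with $p=O(s)$ and $|\Gamma|\le s^{C}$, for an absolute constant $C\ge1$. The reduction time and the domain sizes are $2^{O(L\log T)}$.

Put $\eta=1/(2cC)$ and choose $L=\Theta(T^{1-\eta})$. Then $s=O(T^\eta\log T)$, so $|\Gamma|^c=o(T)$. The degree $o(p/\log^2p)$ is $o(T^\eta/\log T)$, while $\log n=O(T^{1-\eta}\log T)$. The whole computation therefore takes time $2^{o(T)}=2^{o(m)}$, contradicting #ETH. ∎

The case $\pi=2$ of (5) also adds to the consequences of (a). By Theorem 2, (a) would give the parity of the number of solutions of every fixed system of additions, multiplications and bitwise conjunctions on $L$-bit words in time $O(2^{cL})$, with $c$ independent of the system.

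## 6 Related Work

The cell-based formula for two-variable counting is given by Beame et al. (2015). Malhotra and Serafini (2022) give closed forms, such as (4), that include cardinality constraints. Work on the degree has concentrated on upper bounds. Van Bremen and Kuželka (2021) exploit symmetries among cells. Tóth and Kuželka (2024) reduce the dependence on each counting parameter to a quadratic one, and Sun et al. (2026) reduce it to a linear one. Zheng et al. (2026) bound the degree by a width parameter of the cell interactions. Our hard sentences use only $\exists^{=1}$, or no counting quantifier at all, so our lower bounds are unaffected by any further improvement in the dependence on the counting parameters.

The published hardness results for fixed sentences concern languages beyond $\mathbf C^2$. Examples are three variables (Beame et al., 2015), axioms on two relations (Kuang et al., 2025), and function symbols (Kuželka, 2026). Beame et al. also prove $\#\mathrm P$-completeness for two variables when the sentence is part of the input. That result does not constrain the degree once exponential time in the sentence is allowed. We know of no earlier lower bound on the degree for fixed two-variable sentences over an unordered domain with $n$ as the only input.

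Several ingredients of our proofs are borrowed. Kuželka (2020, 2021) handles cardinality constraints by Fourier transforms and interpolation over varying weights. Our sentences have no weights to vary, so we vary class sizes and primes. Recovering $m$ from $(a^m-1)/(a-1)$ modulo $a-1$, and merging equations through a sum of squares, are standard devices in work on Hilbert's tenth problem (Matiyasevich, 1993). The use of Lucas's theorem for bitwise operations follows Jones and Matiyasevich (1984). The complexity of bounded Diophantine problems was first studied by Adleman and Manders (1976), and some fixed equations with parameters give NP-complete problems (Manders and Adleman, 1978).

Theorem 4 uses only the counting version of the exponential time hypothesis. A 2026 preprint announcing a refutation of the decision version is cited by Hittmeir (2025). We have not examined it and do not know whether its methods extend to counting. Theorems 1–3 use no complexity assumption.

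## 7 Conclusion

Whether two-variable model counting has a universal degree is equivalent to a question about arithmetic search. It has one exactly when fixed systems of exponential congruences can be counted with an exponent independent of their number of unknowns. The answer is the same with or without weights, counting quantifiers and cardinality constraints. Under the stated Diophantine assumption, the degree must be linear in the number of cells.

The constants in our reductions are large, so the results are asymptotic and say nothing about particular small sentences. Two questions remain. Our $\mathbf{UFO}^2$ sentences without cardinality constraints have many more cells than those in Corollary 2, and we do not know whether the linear bound holds for them. We also do not know whether statement (c) can be refuted from a standard complexity hypothesis.
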